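\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}

\title[The order of moves in stopping games]{The order of moves in non-zero-sum stopping games with a vanishing time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A discrete-time stopping game that ends after both players stop can be played simultaneously, or with one player acting first at each stage. We ask whether this choice still affects the exact equilibria as the time step tends to zero. We study finite-horizon exit games, in which a player wants to stop as soon as her opponent has. Under each order of moves these games have a latest equilibrium, which is best for both players. First, we show that for a real L\'evy state process, the latest equilibrium is asymptotically independent of the order in every monotone exit game if and only if the process has unbounded variation. Second, for a Brownian state in any dimension and continuous, spatially periodic payoff rates, we identify the limit of the latest equilibrium, for all but countably many values of an additive payoff parameter. This limit can depend on the order, but only through a connectivity condition.
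\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game is over at the first stop; see \cite{SS,LS,RS} for the non-zero-sum theory. In the games of \cite{BZ,Zc,Zd}, the payoffs $U^i(s,t)$ depend on both stopping times, and a player may change her plan when she sees the other stop. Zhou \cite{Zd} proves that in discrete time there is a mixed Nash equilibrium if the players act simultaneously, and a pure one if one of them acts first at each stage. That paper ends by suggesting that the distinction should matter little in continuous time when $U^i$ is continuous in $(s,t)$. The evidence given is the existence of pure $\eps$-equilibria \cite{Zc}.

We ask the corresponding question about outcomes. Fix payoffs on $[0,1]^2$ that are Lipschitz in $(s,t)$, and play the games of \cite{Zd} on a grid of mesh $h$. \emph{Does the order of moves cease to affect the exact equilibria as $h\to0$?}

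When leading is worth a fixed amount, it clearly need not. For $U^1(s,t)=U^2(t,s)=|s-t|+(t-s)^+$, backward induction gives $2$ to whoever acts first and $1$ to the other. The question is interesting when the follower wants to stop at once, so that leading is worth only $O(h)$. We therefore consider the \emph{exit games}
\begin{equation}\label{U}
\begin{aligned}
U^1(s,t)&=\int_0^{s\wedge t}f^1(r,X_r)\,dr+\int_{s\wedge t}^{t}g^1(r,X_r)\,dr-c\,(s-t)^+,\\
U^2(s,t)&=\int_0^{s\wedge t}f^2(r,X_r)\,dr+\int_{s\wedge t}^{s}g^2(r,X_r)\,dr-c\,(t-s)^+,
\end{aligned}
\end{equation}
where $X$ is a state process, $g^i\geq0$ and $c>0$. Player $i$ earns at rate $f^i$ while both stay, earns at rate $g^i$ while only her partner stays, and pays at rate $c$ while she stays alone. Under each order of moves there is a latest equilibrium, and it is best for both players (Proposition~\ref{latest}).

Our first result, Theorem~\ref{levy}, concerns a real L\'evy process and monotone games: $g$ is constant, and $f^i=f^i(x)$ increases strictly to a limit above $g^i$. If $X$ has unbounded variation, the order of moves has a vanishing effect on the latest equilibrium. If $X$ has bounded variation, there is a monotone game in which, for all small $h$, the players stay until time $1$ under one order, while every equilibrium stops at time $0$ under the other two.

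Our second result, Theorem~\ref{brown}, drops monotonicity. Here $X$ is a Brownian motion in $\R^d$, and $f,g$ are continuous and periodic in $x$. Call $(t,x)$ a seed if both players would strictly prefer to stay for one more short stage even if it were the last. The seeds depend on the order of moves. Consider the largest open region in which staying is worthwhile for both players, and from every point of which a seed can be reached without leaving the region. For all but countably many values of a constant added to $f$, the latest equilibrium converges to the exit time from this region. The probability of reaching a seed plays no role.

In both theorems, when one player acts first, the conclusions also hold for the first stop in every subgame-perfect equilibrium.

Several ingredients come from earlier work. Unraveling from the last stage is the centipede effect of Rosenthal \cite{Ro}. The gap between discrete and continuous time, and its closing by $\eps$-equilibria, are studied in \cite{FL,SiS,CO}. Recursions like \eqref{rec} below are familiar from stopping by vote \cite{KYN} and from stochastic partnerships \cite{Mc}. L\'evy-driven games in which one stop triggers another appear in \cite{AY}. The idea that Brownian shocks let remote states determine behavior is due to \cite{FP,BFP}, for coordination games with frictions. A different contrast between Brownian and jump information arises under imperfect monitoring \cite{SaS}. Our Brownian proof borrows two devices from the viscosity theory of the Stefan problem \cite{Kim}: enlarging a set by its translates, and examining a first contact point. We are not aware of an earlier form of either theorem.

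Section 2 describes the latest equilibrium for fixed $h$. Sections 3 and 4 treat the L\'evy and Brownian cases. Section 5 relates the results to \cite{Zd,Zc}.

\section{Exit games and their latest equilibria}

Let $X$ be a L\'evy process in $\R^d$ with $X_0=0$, and let $(\cF_t)$ be its usual filtration. For $z=(t,x)$, $\E_z$ refers to the process started from $x$ at time $t$. Let $f,g:[0,1]\times\R^d\to\R^2$ be bounded and uniformly continuous, with $g\geq0$, and let $M$ bound $|f^i|$ and $g^i$. For $t<0$ we give $f,g$ their values at $t=0$. Inequalities between vectors, strict or not, hold in each component. A number is identified with the vector having that number in both components.

Let $h=1/T$ with $T\in\mathbb N$. The stages are $0,h,\dots,1$. As in \cite{Zd}, a strategy consists of an initial stopping time and, for each stage $t$, a stopping time to be used if the opponent stops first at $t$. The latter is at least $(t+h)\wedge1$ for a strategy of type A, and at least $t$ for type B. Initial stopping times may be randomized independently. In the simultaneous game both players use type A. Otherwise the player who acts first uses type A and the other uses type B. A subgame-perfect equilibrium prescribes actions at every stage and induces a Nash equilibrium after every history.

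The order of moves will enter through
\[
\kappa:=\begin{cases}(g^1,g^2),&\text{if the players act simultaneously},\\
(0,g^2),&\text{if player 1 acts first},\\
(g^1,0),&\text{if player 2 acts first}.\end{cases}
\]
A \emph{grid point} is a point $(t,x)$ with $t\in h\mathbb Z$ and $t<1$. Put
\[
f_h(t,x):=\frac1h\,\E\int_0^hf(t+r,x+X_r)\,dr,\qquad P_hw(t,x):=\E\, w(t+h,x+X_h),
\]
and define $g_h,\kappa_h$ in the same way. They converge uniformly to $f,g,\kappa$. Starting from $V_h(1,\cdot)=0$, define backward in time
\begin{equation}\label{rec}
W_h:=hf_h+P_hV_h,\qquad C_h:=\{W_h\geq h\kappa_h\},\qquad V_h:=W_h1_{C_h}.
\end{equation}
Let $\theta_h$ be the first stage $t$ with $(t,X_t)\notin C_h$, so that $\theta_h\leq1$. A superscript $\lambda\in\R$ means that $f$ is replaced by $f+\lambda$.

We have $V_h\geq0$ and $V_h(0,0)=\E\int_0^{\theta_h}f(r,X_r)\,dr$. By optional sampling,
\begin{equation}\label{sample}
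V_h(t,x)\geq\E_{t,x}\int_t^{\vartheta}f(r,X_r)\,dr
\end{equation}
for every grid-valued stopping time $\vartheta\geq t$ that does not exceed the exit time from $C_h$.

For a Borel set $B$ of grid points, let $v_B(t,x)$ be the right side of \eqref{sample} when $\vartheta$ is the first grid time, from $t$ on, at which the path is outside $B$. We call $B$ \emph{sustainable} if $v_B\geq h\kappa_h$ on $B$. These definitions and the next lemma will also be used with $\kappa=0$.

\begin{lemma}\label{comp}
\textup{(a)} Let $t_0<t_1\leq1$ be grid times, and let $B$ be a Borel set of grid points with times in $[t_0,t_1)$. Let $w$ be bounded and Borel, with $w(t_1,\cdot)\leq V_h(t_1,\cdot)$. Suppose that at grid times in $[t_0,t_1)$,
\[
w\leq0\ \text{ off }B,\qquad hf_h+P_hw\geq w\vee h\kappa_h\ \text{ on }B.
\]
Then $B\subset C_h$.

\textup{(b)} $C_h$ is the largest sustainable set. It increases with $f$ and decreases with $\kappa$.

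\textup{(c)} A union of sustainable sets is sustainable, provided it is Borel.
\end{lemma}

\begin{proof}
If $w\leq V_h$ at time $t+h$, then $W_h\geq w\vee h\kappa_h$ at the points of $B$ with time $t$. These points lie in $C_h$, and $w\leq V_h$ at time $t$. This proves (a), and (b) follows by taking $w=v_B$.

Let $B=\bigcup B_\alpha$. Suppose that $v_B\geq v_{B_\alpha}$ at time $t+h$ for all $\alpha$. At time $t$ we get $v_B\geq v_{B_\alpha}\geq h\kappa_h$ on each $B_\alpha$. Hence $v_B\geq0$ everywhere at time $t$, and so $v_B\geq v_{B_\alpha}$ off $B_\alpha$ too. Induction gives (c).
\end{proof}

\begin{proposition}\label{latest}
Fix $h$ and an order of moves.
\begin{itemize}
\item[(a)] There is a pure subgame-perfect equilibrium in which both players stop at $\theta_h$. Its payoff is $V_h(0,0)$.
\item[(b)] In every Nash equilibrium, pure or mixed, the first stop occurs no later than $\theta_h$, and the payoff is at most $V_h(0,0)$.
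\item[(c)] If one player acts first, then in every subgame-perfect equilibrium the first stop occurs no earlier than $\theta_h^{-\eta}$, for each $\eta>0$.
\end{itemize}
\end{proposition}

\begin{proof}
By symmetry, assume that the moves are simultaneous or that player 1 acts first. We count payoffs at stage $t$ net of $\int_0^tf$. Since $c>0$, the only optimal reaction to a stop is to follow as early as allowed. With these reactions, a common stop gives $(0,0)$, and a stop by player 2 alone gives $(-ch,hg_h^2)$. A stop by player 1, when player 2 meant to wait, gives $(hg^1_h,-ch)$ in the simultaneous game and $(0,0)$ in the other. In every case, player $i$ gets $h\kappa_h^i$ by stopping when her opponent waits or means to wait.

(a) Suppose that the continuation payoff is $V_h$, so that joint waiting gives $W_h$. On $C_h$, joint waiting is an equilibrium of the stage. Off $C_h$, let both stop in the simultaneous game. In the other game, let player 1 stop off $C_h$, and let player 2, if player 1 has waited, stop exactly when $W_h^2<hg_h^2$. Waiting would give player 1 either $-ch$ or $W_h^1<0$, so these actions are optimal. Backward induction gives (a).

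(b) Let $a_t^i$ be the conditional probability, given $\cF_t$, that the initial stopping time of player $i$ equals $t$ when it is at least $t$. See \cite{STV} for this description of randomized stopping times. Let
\[
H_t:=\{a^1_r<1\text{ and }a_r^2<1\text{ for all stages }r<t\}.
\]
On $H_t$, let $R_t$ be the conditional equilibrium payoff given $\cF_t$ and no stop before $t$. We show by backward induction that $R_t\leq V_h(t,X_t)$ on $H_t$, and that $(t,X_t)\in C_h$ on $H_{t+h}$. Reactions on the equilibrium path are as early as allowed. A later reaction off the path can only help the player who stopped, because $g\geq0$.

On $H_t\setminus H_{t+h}$ one player stops surely. The other then stops at $t$ too, and $R_t=0$. On $H_{t+h}\in\cF_t$, waiting is a best reply for both players, and by induction
\[
\widetilde W:=hf_h(t,X_t)+\E[R_{t+h}\,|\,\cF_t]\leq W_h(t,X_t).
\]
Let $a<1$ be the stopping probability of the opponent of $i$. If $i$ does not see the opponent's current action, then
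\[
R_t^i=-ach+(1-a)\widetilde W^i\geq(1-a)h\kappa^i_h.
\]
If she does, then $\widetilde W^i\geq h\kappa_h^i$ and $R^i_t=(1-a)\widetilde W^i$. Thus $\widetilde W\geq h\kappa_h\geq0$ and $R_t\leq\widetilde W$, which completes the induction.

(c) Let $R_t$ now be the payoff in the subgame at $t$ with no earlier stop. Each player can secure $0$, so $R_t\geq0$. Suppose that $R_{t+h}\geq V_h^{-\eta}(t+h,X_{t+h})$. On $C_h^{-\eta}$, joint waiting gives at least $V_h^{-\eta}+\eta h>h\kappa_h$. Hence player 2 waits, and so does player 1. It follows that $R_t\geq V_h^{-\eta}(t,X_t)$, and induction gives (c).
\end{proof}

\section{Exit games driven by a L\'evy process}

Throughout this section $d=1$. We determine the processes for which the order of moves has a vanishing effect in all games of the following kind.

\begin{definition}
An exit game is \emph{monotone} if $g$ is constant, $f$ depends only on $x$, each $f^i$ is strictly increasing, and $\lim_{x\to\infty}f(x)>g$.
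\end{definition}

\begin{theorem}\label{levy}
\textup{(i)} Suppose that $X$ has paths of unbounded variation. In a monotone exit game, let $\theta_h,\theta_h'$ correspond to any two orders of moves. Then
\[
\E|\theta_h-\theta_h'|\to0\qquad\text{as }h\to0.
\]
In particular, the difference of the best equilibrium payoffs tends to zero. For an order in which one player acts first, $\theta_h$ may be replaced by the first stop in any subgame-perfect equilibrium.

\textup{(ii)} Suppose that $X$ has paths of bounded variation. Then there is a monotone exit game with the following property for all small $h$. If player 1 acts first, then in every subgame-perfect equilibrium both players stay until time $1$. Under the other two orders, every Nash equilibrium stops at time $0$.
\end{theorem}

We use a theorem of Rogozin \cite{Rog}, \cite[Theorem 47.1]{Sato}: if $X$ has unbounded variation, then almost surely
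\begin{equation}\label{rog}
\limsup_{t\downarrow0}X_t/t=+\infty\quad\text{and}\quad\liminf_{t\downarrow0}X_t/t=-\infty.
\end{equation}
For (i) we take the recursion with $\kappa=0$ and impose a speed limit on its threshold. A high speed limit causes only a short delay. By \eqref{rog}, the expected number of stages spent above a threshold of bounded speed is large, even when starting at the threshold. A small gain at each of these stages then outweighs $h\kappa$.

\subsection{Proof of Theorem~\ref{levy}(i)}

\begin{lemma}\label{ladder}
Let $X$ have unbounded variation, let $L>0$, and put $Y_t:=X_t-Lt$. Then, as $h\to0$,
\[
N_h:=\sum_{1\leq j\leq1/(Lh)}\PP\left(Y_h>0,\dots,Y_{jh}>0,\ Y_{jh}\leq1\right)\to\infty .
\]
\end{lemma}

\begin{proof}
Reverse the order of the first $j$ increments, as in the duality lemma for random walks. The $j$th term becomes the probability that $Y_{jh}\leq1$ and $Y_{jh}>Y_{ih}$ for all $0\leq i<j$. Thus $N_h$ is the expected number of strict records of height at most $1$ made on the grid by time $1/L$.

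Almost surely $Y$ is right continuous, starts at $0$, and by \eqref{rog} is positive at arbitrarily small times. We can therefore choose successively nondegenerate intervals $[s_i,s_i']\subset(0,1/L)$ such that $Y\leq1$ on $[0,s_1']$, $s'_{i+1}<s_i$, and
\[
\sup_{[0,s'_{i+1}]}Y<\inf_{[s_i,s_i']}Y.
\]
Once each of the first $m$ intervals contains a grid time, there are at least $m-1$ records. Fatou's lemma finishes the proof.
\end{proof}

Let $C_h^*$ and $\theta_h^*$ be given by \eqref{rec} with $\kappa=0$. Under every order, $\theta_h\leq\theta_h^*$. Fix $K\geq2$ and $\gamma>0$ with $f(K-2)\geq g+2\gamma$. Fix also $\delta\in(0,1)$ and $L>0$, and put $\varphi(x):=f_h(x-\delta)$. There is $\eta>0$ such that, for all small $h$,
\begin{equation}\label{slack}
\begin{gathered}
\varphi\geq g+\gamma\ \text{ on }[K-1,\infty),\\
f_h-\varphi\geq\eta1_{[-K,K+1]}\ \text{ on }\R.
\end{gathered}
\end{equation}

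\textbf{Step 1: a threshold of bounded speed.} For a bounded nondecreasing $w:\R\to[0,\infty)^2$, let
\[
\cW w(x):=h\varphi(x)+\E\, w(x+X_h),\quad J(w):=\{\cW w\geq0\},\quad\Phi w:=1_{J(w)}\cW w.
\]
Then $J(w)$ is an upper half-line, possibly all of $\R$, and $\Phi w$ is nonnegative and nondecreasing. Both increase with $w$. Put $J_n:=J(\Phi^{n-1}0)$ for $n\geq1$, and $J_n:=\emptyset$ for $n\leq0$. These sets increase with $n$, and
\begin{equation}\label{star}
(1-nh,x)\in C_h^*\iff x+\delta\in J_n.
\end{equation}

Starting from $w_0:=0$ and $I_0:=[K,\infty)$, define
\begin{equation}\label{slow}
I_n:=J(w_{n-1})\cap(I_{n-1}-Lh)\cap[-K,\infty),\qquad w_n:=1_{I_n}\cW w_{n-1}.
\end{equation}
Since $I_0\subset J(0)$, induction shows that $I_n$ and $w_n$ increase with $n$.

Upper half-lines are ordered by inclusion, so $I_n$ equals one of the three sets intersected in \eqref{slow}. It equals the second for at most $k:=\lceil2K/(Lh)\rceil$ values of $n$. Once it equals the third, it does so forever. When it equals the first, $w_n=\Phi w_{n-1}$. By monotonicity, after $m$ steps of this last kind we have $w_n\geq\Phi^m0$ and $I_n\supset J_m$. Hence
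\begin{equation}\label{lag}
I_n\supset J_{n-k}\cap[-K,\infty)\qquad\text{for all }n.
\end{equation}

\textbf{Step 2: sustainability.} Let $B:=\{(1-nh,x):1\leq n\leq T,\ x\in I_n\}$. The expected sum of $h\varphi$ until the exit from $B$ is $w_n(x)$. By \eqref{slack}, $v_B(1-nh,x)-w_n(x)$ is at least $\eta h$ times the expected number of stages spent in $[-K,K+1]$ before the exit.

If $x\in I_n$ and $x\geq K-1$, then $v_B\geq w_n\geq h(g+\gamma)$. Suppose that $x\in I_n$ and $x<K-1$. By \eqref{slow}, $nLh>1$ and $x+iLh\in I_{n-i}$ for $0\leq i\leq n$. On the $j$th event in Lemma~\ref{ladder}, the path is still in $B$ after $j$ stages, and $x+X_{jh}\in[-K,K+1]$. Therefore $v_B(1-nh,x)\geq\eta hN_h$.

It follows that $v_B\geq h(g+\gamma)$ on $B$ for small $h$. Since the horizon is $1$, $B$ is sustainable for $f-\gamma h$ under every order. Its exit time $\vartheta$ from $(0,0)$ satisfies
\begin{equation}\label{chain}
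\vartheta\leq\theta_h^{-\gamma h}\leq\theta_h\leq\theta_h^*.
\end{equation}

\textbf{Step 3: the delay is small.} Suppose that $\inf_{[0,1]}X\geq-K$, and write $\vartheta=1-nh$. By \eqref{lag}, $X_\vartheta\notin J_{n-k}$. Let $\zeta$ be the first grid time $s\geq kh$ with $X_{\vartheta+s}-X_\vartheta\leq-\delta$. If $\vartheta+\zeta<1$, then
\[
X_{\vartheta+\zeta}+\delta\notin J_{n-k}\supset J_{n-\zeta/h}.
\]
So $\theta_h^*-\vartheta\leq\zeta\wedge1$ by \eqref{star}. The strong Markov property, right continuity and $kh\to2K/L$ give
\[
\limsup_{h\to0}\E[\theta_h^*-\vartheta]\leq\PP\Big(\inf_{[0,1]}X<-K\Big)+\E\big[1\wedge\inf\{s>2K/L:X_s<-\delta\}\big].
\]
Let $L\to\infty$ and then $\delta\to0$. The last term tends to $0$ by \eqref{rog}. Finally let $K\to\infty$. By \eqref{chain}, $\E[\theta_h^*-\theta_h]\to0$ under every order. When one player acts first, Proposition~\ref{latest} places the first stop of any subgame-perfect equilibrium between $\theta_h^{-\gamma h}$ and $\theta_h$, so the same estimate applies to it. \qed

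\subsection{Proof of Theorem~\ref{levy}(ii)}

Let $\mu$ be the drift and $\nu$ the L\'evy measure of $X$. Then $X_t\leq\mu t+\Sigma_t$, where $\Sigma_t$ is the sum of the positive jumps up to $t$. Since $\int_0^\infty(y\wedge1)\nu(dy)<\infty$, there is $a>0$ with $\int_0^\infty(ay\wedge2)\nu(dy)\leq1/4$. By subadditivity,
\[
\E[a\Sigma_h\wedge2]\leq h/4.
\]
Put $L:=|\mu|+3/a$ and $g:=(1,0)$. Let $f^1=f^2:\R\to(1/4,2)$ be continuous and strictly increasing, with limit $2$ at $+\infty$ and $f^1(L+3/a)\leq1/2$.

If player 1 acts first, then $\kappa=0$ and $\theta_h^{-1/4}=1$. Proposition~\ref{latest}(c) gives the first claim.

Under the other orders $\kappa^1=1$. We show by backward induction that, for small $h$,
\[
V_h^1(t,x)\leq a(x-Lt)^+\wedge2.
\]
The bound by $2$ is clear. Assume the inequality at $t+h$, and put $y:=x-Lt$. Then
\[
W_h^1(t,x)\leq hf_h^1(x)+(ay-3h)^++h/4.
\]
If $ay\geq3h$, the right side is at most $ay$. If $ay<3h$, then $x\leq L+3/a$, so $f_h^1(x)<3/4$ and $W_h^1(t,x)<h$. In that case $(t,x)\notin C_h$ and $V_h(t,x)=0$. This completes the induction and shows that $(0,0)\notin C_h$. Proposition~\ref{latest}(b) gives the second claim. \qed

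\section{Exit games driven by a Brownian motion}

Now let $X$ be a standard Brownian motion in $\R^d$. Let $f,g$ be continuous, and periodic in each coordinate of $x$ with a common period. No monotonicity is assumed. We regard $x$ as a point of the corresponding torus $\T$, and lift to $\R^d$ in local computations.

Put $Z:=(-\infty,1)\times\T$. For an open set $D\subset Z$ and $z=(t,x)$, let $\tau_D$ be the first time $r\geq t$ with $(r,X_r)\notin D$, and let
\[
u_D(z):=\E_z\int_t^{\tau_D}f(r,X_r)\,dr,\qquad m_D(z):=\E_z[\tau_D-t].
\]
For $\lambda\in\R$, define the open sets
\[
S^\lambda:=\{z\in Z:f(z)+\lambda>\kappa(z)\}\ \subset\ G^\lambda:=\{z\in Z:f(z)+\lambda>0\}.
\]
The points of $S^\lambda$ are the \emph{seeds}. A \emph{forward path} is the graph of a continuous function from a compact time interval, possibly a single point, to $\T$.

\begin{definition}
An open set $D\subset Z$ is \emph{$\lambda$-admissible} if
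\begin{itemize}
\item[(A1)] $u_D+\lambda m_D\geq0$ on $D$;
\item[(A2)] every point of $D$ is the start of a forward path in $D$ that ends in $S^\lambda$.
\end{itemize}
\end{definition}

Condition (A1) says that, with rates $f+\lambda$, neither player gains by bringing about a common stop before $\tau_D$. The order of moves appears only in (A2).

\begin{theorem}\label{brown}
Fix an order of moves. For each $\lambda$ there is a largest $\lambda$-admissible set $D^\lambda$. Let $\tau^\lambda$ be the exit time from $D^\lambda$, starting at $(0,0)$. For $\lambda'<\lambda<\lambda''$,
\begin{equation}\label{sandwich}
\tau^{\lambda'}\leq\liminf_{h\to0}\theta_h^\lambda\leq\limsup_{h\to0}\theta_h^\lambda\leq\tau^{\lambda''}\qquad\text{a.s.}
\end{equation}
For all but countably many $\lambda$, $\theta_h^\lambda\to\tau^\lambda$ almost surely. If one player acts first, the same statements hold for the first stop in any sequence of subgame-perfect equilibria.
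\end{theorem}

Let $\widehat S^\lambda$ consist of the points $(t,x)\in G^\lambda$ such that the connected component of $x$ in the time-$t$ section of $G^\lambda$ contains a seed.

\begin{corollary}\label{cor}
\textup{(i)} $D^\lambda$ depends on $g$ and on the order of moves only through $\widehat S^\lambda$.

\textup{(ii)} If $\widehat S^\lambda=G^\lambda$, then \eqref{sandwich} also holds when $D^{\lambda'}$ and $D^{\lambda''}$ are replaced by the largest open sets that satisfy \textup{(A1)} alone.
\end{corollary}

\begin{remark}\label{example}
If $f+\lambda>0$ everywhere, then (A1) always holds, and $D^\lambda$ consists of all points whose time precedes that of some seed. For example, let $d=1$, $f=1$ and
\[
g^1(t,x)=t(3+\sin\sigma x),\qquad g^2(t,x)=t(4-\sin\sigma x).
\]
The limits of $\theta_h$ follow from \eqref{sandwich}:
\[
\begin{array}{c|ccc}
&\text{simultaneous}&\text{player 1 first}&\text{player 2 first}\\\hline
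\sigma>0&2/7&1/3&1/2\\
\sigma=0&1/4&1/4&1/3
\end{array}
\]
So the three orders can give three different limits, and arbitrarily small noise changes each of them by a fixed amount.
\end{remark}

\begin{remark}
Exceptional values of $\lambda$ do occur. If $f=g=1$ and $\lambda=0$, then $\theta_h=1$, while there are no seeds and $\tau^0=0$.
\end{remark}

Section 4.1 proves the upper bound in \eqref{sandwich}. Section 4.2 gives two local conditions under which a point belongs to $C_h$ for all small $h$. Section 4.3 uses them to prove the lower bound. Replacing $f$ by $f+\lambda$, we may prove both bounds at $\lambda=0$.

\subsection{Admissible sets and the upper bound}

\begin{lemma}\label{union}
\textup{(a)} Each of \textup{(A1)} and \textup{(A2)} is preserved by unions. Hence $D^\lambda$ exists, and it increases with $\lambda$.

\textup{(b)} Let $\eta>0$. If $D$ is $\lambda$-admissible and $Q\subset(-\infty,0]\times\R^d$ lies close enough to the origin, then $D+Q$ is $(\lambda+\eta)$-admissible. The same holds for \textup{(A1)} alone.
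\end{lemma}

\begin{proof}
(a) This is clear for (A2). Let $D,D'$ satisfy (A1). Wait for the exit from $D$, then from $D'$, then from $D$, and so on. By continuity of paths, these times increase to $\tau_{D\cup D'}$. By the strong Markov property, each interval makes a nonnegative contribution to the expected integral of $f+\lambda$. So (A1) holds for finite unions. It passes to increasing unions of open sets, because the exit times converge. Finally, every union of open subsets of $Z$ equals a countable subunion.

(b) By uniform continuity, each translate $D+p$ with $p\in Q$ has the required property. Now apply (a).
\end{proof}

\begin{proposition}\label{upper}
For every $\eta>0$, $\limsup_{h\to0}\theta_h\leq\tau^\eta$.
\end{proposition}

\begin{proof}
Let $A_h:=C_h\cap\{t\geq0\}$. Consider any subsequence along which these sets are nonempty and their closures converge in the Hausdorff metric to a compact set $A\subset[0,1]\times\T$. Fix a small $r>0$. For $0<\rho\leq r$, let
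\[
Q_\rho:=\{(s,y):|s+r|<\rho,\ |y|<\rho\},\qquad D_\rho:=A+Q_\rho.
\]
We first show that $D_r$ is $\eta$-admissible.

\textbf{Condition (A1).} Fix $\rho<r$. Let $B_h$ be the union of the sets $A_h+p$ over $p\in Q_\rho\cap(h\mathbb Z\times\R^d)$. Its time sections are open. If $r$ is small, each translate is sustainable for the rates $f+\eta$ with $\kappa=0$. By Lemma~\ref{comp}(c), so is $B_h$.

Start the process at $z=(t,x)\in D_r$, and let $\vartheta_h$ be the first grid time from $t$ on at which it is outside $B_h$. Conditioning at the first grid time gives
\begin{equation}\label{disc}
\E_z\int_t^{\vartheta_h}(f+\eta)(s,X_s)\,ds\geq-Mh.
\end{equation}
Let $\rho'<\rho<\rho''<r$. For small $h$, $B_h$ contains all grid points of $D_{\rho'}$ and lies in a fixed compact subset of $D_{\rho''}$. Hence
\[
\tau_{D_{\rho'}}\leq\liminf\vartheta_h\leq\limsup\vartheta_h\leq\tau_{D_{\rho''}}.
\]
If $\rho$ is a continuity point of the increasing function $\rho\mapsto\E_z\tau_{D_\rho}$, it follows that $\vartheta_h\to\tau_{D_\rho}$ almost surely. Then \eqref{disc} gives $(u_{D_\rho}+\eta m_{D_\rho})(z)\geq0$. Let $\rho\uparrow r$ through such points.

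\textbf{Condition (A2).} Suppose that $(t,x)\in A_h$, and that $A_h$ has no point $(t+h,y)$ with $|y-x|\leq h^{1/3}$. Then
\[
P_hV_h(t,x)\leq M\,\PP(|X_h|>h^{1/3})=o(h).
\]
By \eqref{rec}, $(t,x)\in S^{\eta/2}$ for small $h$, uniformly in $(t,x)$. Thus every point of $A_h$ starts a chain in $A_h$, at consecutive grid times and with spatial steps at most $h^{1/3}$, that ends in $S^{\eta/2}$.

Given $z\in D_r$, there is $\rho<r$ such that, for small $h$, $z=z_h+p$ with $z_h\in A_h$ and $p\in Q_\rho$. Join the points of the chain from $z_h$ by segments, and translate by $p$. For small $h$ this is a forward path in $D_r$ starting at $z$. It ends in $S^\eta$, provided $r$ was chosen small enough.

\textbf{Conclusion.} Fix a continuous sample path and $0\leq t<\limsup\theta_h$. Choose a subsequence as above along which $\theta_h>t$. Then $(s,X_s)\in A$ for $0\leq s\leq t$. For $s<t$ and small $\eps>0$,
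\[
(s,X_s)=(s+\eps,X_{s+\eps})+(-\eps,X_s-X_{s+\eps})\in A+Q_r\subset D^\eta.
\]
Hence $\tau^\eta\geq t$.
\end{proof}

\subsection{How the continuation region spreads}

Let $E$ be the set of points of $Z$ having a neighborhood whose grid points all lie in $C_h$ for all small $h$. The set $E$ is open. The grid points of any compact subset of $E$ lie in $C_h$ for small $h$. Since $V_h\geq0$, we have $S^0\subset E$.

Suppose that $O$ is open and that $\overline O\cap\{t\geq t_1\}$ is a compact subset of $E$. Apply \eqref{sample} to $\tau_O$ rounded up to the grid. For small $h$ we obtain
\begin{equation}\label{value}
V_h\geq u_O-Mh\qquad\text{at all grid points with }t\geq t_1.
\end{equation}
Write $[t]_h$ for the last grid time not exceeding $t$.

\begin{lemma}\label{spread}
A point $z_0=(t_0,x_0)\in Z$ belongs to $E$ in each of the following cases.
\begin{itemize}
\item[(a)] There is $\gamma>0$ such that, for every small $\rho>0$, some $y$ with $|y-x_0|\leq3\rho$ satisfies, for all small $h$,
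\[
V_h([t_0+\rho^2]_h,x)\geq\gamma\rho\qquad\text{whenever }|x-y|\leq2\rho.
\]
\item[(b)] A segment in $G^0$ joins $z_0$ to a point $z_1=(t_1,x_1)\in E$ with $t_1>t_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cL:=\partial_t+\frac12\Delta$. For $v\in\R^d$ with $|v|\leq3$, put $\xi:=x-vt$, $p:=1-|\xi|^2$ and $b:=e^{\Lambda t}(e^{\alpha p}-1)$. Then
\[
\cL b=e^{\Lambda t}\left[\Lambda(e^{\alpha p}-1)+e^{\alpha p}\left(2\alpha^2|\xi|^2+2\alpha\, v\cdot\xi-\alpha d\right)\right].
\]
Choose $\alpha>0$ with $\alpha^2/2-(6+d)\alpha\geq1$. For $\Lambda\geq0$ the bracket is then at least $1$ when $1/2\leq|\xi|\leq1$. Choose $\Lambda$ so large that this also holds when $|\xi|\leq1/2$. Both constants depend only on $d$. Let
\[
b_\rho(t,x):=\rho^2\,b\Big(\frac{t-t_0}{\rho^2},\frac{x-x_0}\rho\Big).
\]
The set $\{b_\rho\geq0\}$ is a tube of radius $\rho$ around the line through $z_0$ with velocity $v/\rho$. For $t_1\in(t_0,1)$, let $N$ be its part with $t_0-\rho^2\leq t\leq t_1$. On $N$ we have $\cL b_\rho\geq e^{-\Lambda}$.

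We claim that $z_0\in E$ if, for some $a>0$ and all small $h$,
\begin{equation}\label{barrier}
f+a\cL b_\rho>0\ \text{ on }N,\qquad V_h\geq ab_\rho^+\ \text{ at time }[t_1]_h.
\end{equation}
Let $w:=ab_\rho^+$. The derivatives of $b_\rho$ are bounded on bounded time intervals. Hence on $N$, for small $h$,
\[
hf_h+P_hw\geq hf_h+aP_hb_\rho=w+h(f+a\cL b_\rho)+o(h)\geq w.
\]
Next, $w(t+h,\cdot)$ is at least a constant times the distance to the complement of the tube's section at time $t+h$. For $(t,x)\in N$, the point $x$ is within $O(h)$ of this ball. So $x+X_h$ lies at depth at least $\sqrt h$ in the ball, with probability bounded away from zero. Thus $P_hw$ is at least a positive constant times $\sqrt h$ on $N$, and $hf_h+P_hw\geq h\kappa_h$ there for small $h$. Lemma~\ref{comp}(a), applied to the grid points of $N$ before $[t_1]_h$, proves the claim.

In case (a), take $v=(y-x_0)/\rho$, $t_1=t_0+\rho^2$ and $a=(M+1)e^\Lambda$. On $N$ we have $ab_\rho\leq ae^{\Lambda+\alpha}\rho^2$, which is less than $\gamma\rho$ for small $\rho$. So \eqref{barrier} holds.

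In case (b), take a ball $O$ around $z_1$ with closure in $E\cap G^0$. By \eqref{value}, $V_h$ is bounded below by a positive constant on a fixed smaller ball, for small $h$. Take $v=\rho(x_1-x_0)/(t_1-t_0)$. For small $\rho$ we have $|v|\leq3$ and $N\subset G^0$, and the last section of $N$ lies inside the smaller ball. Then \eqref{barrier} holds for small $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{brown}}

\begin{proposition}\label{lower}
If $\eta>0$ and $D$ is $(-3\eta)$-admissible, then $D\subset E$.
\end{proposition}

\begin{proof}
Each point of $D$ lies in $D-(a,0)$ for all small $a>0$. By Lemma~\ref{union}(b), it is therefore enough to treat a $(-2\eta)$-admissible set $D$ whose times are bounded away from $1$. Let $\beta:=1/(4d+8)$ and
\[
\cP:=\{(s,y):-r<s<-\beta|y|^2\},\qquad F':=D+\cP,\qquad F:=D+2\cP.
\]
The set $\cP$ is open and convex, and has the origin on its boundary. So $F=F'+\cP$ and $D\subset F$. Choose $r>0$ so small that $F$ and $F'$ are $(-\eta)$-admissible.

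Suppose that the closed set $\overline F\setminus E$ is nonempty. Since $\T$ is compact, this set has a latest time $t_0<1$. Let $\Gamma$ be its compact section at that time. Since $u_F\geq\eta m_F$, \eqref{value} shows that for each $t_1>t_0$ and all small $h$,
\begin{equation}\label{gain}
V_h\geq\eta m_F-Mh\qquad\text{at all grid points with }t\geq t_1.
\end{equation}

\textbf{Step 1: $\Gamma\subset\overline D\setminus F$.} Let $z_0\in\Gamma$, and take any representation $z_0=z_1+(s_0,y_0)$ with $z_1\in\overline D$ and $(s_0,y_0)\in2\overline\cP$. We show that $(s_0,y_0)=0$.

Use coordinates centered at $z_1$. Then $2\cP\subset F$. The function $q(s,y):=-s-\beta|y|^2/2$ vanishes on the upper boundary of $2\cP$ and satisfies $\cL q\geq-2$. By It\^o's formula, $m_F\geq q/2$ on $2\cP$.

Suppose that $y_0\neq0$, and put $y_1:=y_0-3\rho y_0/|y_0|$. For small $\rho$, if $s_0<s\leq s_0+\rho^2$ and $|y-y_1|\leq2\rho$, then $|y|\leq|y_0|-\rho$ and
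\[
q(s,y)\geq\beta|y_0|\rho-2\rho^2.
\]
If instead $y_0=0$ and $s_0<0$, put $y_1:=0$. Then $q\geq|s_0|/2$ on the same set for small $\rho$. In both cases this set lies in $2\cP$. So \eqref{gain} and Lemma~\ref{spread}(a) give $z_0\in E$, a contradiction.

Thus every representation has $(s_0,y_0)=0$. Since $0\notin\cP$, we get $z_0\in\overline D\setminus F$.

\textbf{Step 2: $\Gamma\subset G^0$.} Let $z_0\in\Gamma$, and now center the coordinates at $z_0$. By Step 1,
\begin{equation}\label{cup}
\cP\subset F'\qquad\text{and}\qquad F'\cap\{(s,y):\beta|y|^2<s<r\}=\emptyset.
\end{equation}
Suppose that $f^i(z_0)\leq0$ for some $i$. Choose a small $\delta>0$ with $\beta\delta^2<r$ such that $f^i-\eta\leq-\eta/2$ when $|s|\leq\beta\delta^2$ and $|y|\leq\delta$.

Start the process at $z:=(-\eps,0)\in F'$, where $0<\eps<\beta\delta^2$. Write $Y_u$ for its position after elapsed time $u$. Let $\zeta>0$ be the elapsed time until it leaves $F'$ or $|Y|=\delta$. By \eqref{cup} and continuity,
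\[
u-\eps\leq\beta|Y_u|^2\leq\beta\delta^2\qquad\text{for }u\leq\zeta.
\]
The process $|Y_u|^4-(2d+4)u|Y_u|^2+d(d+2)u^2$ is a martingale. Therefore
\[
\E|Y_\zeta|^4\leq(2d+4)\,\E\big[\zeta|Y_\zeta|^2\big]\leq(2d+4)\,\eps\,\E|Y_\zeta|^2+\tfrac12\E|Y_\zeta|^4.
\]
Since $\E|Y_\zeta|^2=d\,\E\zeta$, it follows that
\[
\PP(|Y_\zeta|=\delta)\leq d(4d+8)\,\delta^{-4}\,\eps\,\E\zeta.
\]
The process can remain in $F'$ after $\zeta$ only on this event, and the remaining payoff is bounded. So, for a constant $K$ independent of $\eps$,
\[
u^i_{F'}(z)-\eta m_{F'}(z)\leq(-\eta/2+K\eps)\,\E\zeta.
\]
For small $\eps$ this contradicts (A1) for $F'$.

\textbf{Step 3: a contradiction with (A2).} Let $z_0\in\Gamma$, and take a small open ball $N\subset G^0$ around it. By Lemma~\ref{spread}(b), $N$ contains no point of $E$ later than $t_0$. As $E$ is open, it contains none at time $t_0$ either. By the choice of $t_0$,
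\[
N\cap\overline F\cap\{t\geq t_0\}\subset\Gamma.
\]
Moreover, the closure of $S^{-\eta}$ in $Z$ lies in $S^0\subset E$, so it misses $\Gamma$. By compactness, $\Gamma$ has a bounded open neighborhood $O$ with
\[
O\cap S^{-\eta}=\emptyset\qquad\text{and}\qquad\overline O\cap\overline F\cap\{t\geq t_0\}=\Gamma.
\]
The compact set $\partial O\cap\overline F$ then lies in $\{t<t_0-\eps\}$ for some $\eps>0$. Since $\Gamma\subset\overline F$, there is a point of $F\cap O$ later than $t_0-\eps$. A forward path in $F$ from this point cannot meet $\partial O$, so it cannot reach $S^{-\eta}$. This contradicts (A2) for $F$. Hence $\overline F\subset E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{brown}]
Let $\eta>0$ and $0\leq t<\tau^{-\eta}$. By Proposition~\ref{lower}, the graph of $X$ on $[0,t]$ is a compact subset of $E$. So $\theta_h>t$ for small $h$. Together with Proposition~\ref{upper}, this proves \eqref{sandwich}.

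The increasing function $\lambda\mapsto\E\tau^\lambda$ has at most countably many discontinuities. At any other $\lambda$, both one-sided limits of the increasing family of exit times equal $\tau^\lambda$ almost surely. Hence $\theta_h^\lambda\to\tau^\lambda$. The last assertion follows from Proposition~\ref{latest}(b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A point of $\widehat S^\lambda$ is joined to a seed by a curve in a time section of $G^\lambda$. Since the curve is compact and $G^\lambda,S^\lambda$ are open, $\widehat S^\lambda$ is open. Traversing the curve in a very short time gives a forward path in $\widehat S^\lambda$ to a seed. Also $f+\lambda>0$ on $\widehat S^\lambda$. So this set is $\lambda$-admissible.

(i) Suppose that $\kappa$ and $\kappa'$ give the same $\widehat S^\lambda$, and let $D$ be admissible for $\kappa$. The set $D\cup\widehat S^\lambda$ satisfies (A1). From any of its points one can go forward within it to $\widehat S^\lambda$, and then to a seed for $\kappa'$. So it is admissible for $\kappa'$, and the claim follows by symmetry.

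(ii) Take $\lambda=0$. The upper bound is immediate. By compactness of the curves above, each point of $\widehat S^0$ lies in $\widehat S^{-\eta}$ for some $\eta>0$. Hence $G^0=\widehat S^0\subset E$ by Proposition~\ref{lower}. Steps 1 and 2 of that proposition use only (A1), and they now give $\Gamma\subset G^0\setminus E=\emptyset$. So its conclusion holds without (A2), and the lower bound follows as before.
\end{proof}

\section{Comparison with the results in \cite{Zd} and \cite{Zc}}

The results of \cite{Zd} allow general bounded payoffs, and there the order of moves affects whether a pure equilibrium exists. Exit games form a narrower class, in which pure equilibria exist under every order. Even so, the order can change the equilibrium outcome by an amount that does not vanish with $h$, although the payoffs are Lipschitz in $(s,t)$.

Approximate equilibria, as used in \cite{Zc}, can miss this effect. In the game of Theorem~\ref{levy}(ii), staying until time $1$ is an $h$-equilibrium under every order. Likewise, let $D$ satisfy (A1) with $\lambda=0$. Let both players stop at $\tau_D$ rounded up to the grid, and follow a stop as early as allowed. This is a $2Mh$-equilibrium under every order, since rounding costs at most $Mh$ and leading earns at most $Mh$. Theorem~\ref{brown} identifies (A2) as the further condition that exact equilibria impose on the latest outcome.

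Our results exhibit two ways in which the order of moves survives in the limit. With bounded variation, the continuation region may spread too slowly from the states where staying is attractive for a single stage. With Brownian noise, it spreads at once through any component on which both rates are positive, but it needs a seed to start from. For the latest equilibria of monotone exit games, the expectation in \cite[Section 4]{Zd} is correct exactly for the L\'evy processes of unbounded variation.

\end{document}
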